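# The Lifetime of Linear Dynamics in Non-Linear Self-Supervised Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact learning dynamics in Self-Supervised Learning (SSL) are mostly known for linear models. Esser, Mukherjee and Ghoshdastidar (2023) derived a width-independent equation for two-layer linear networks with orthogonality constraints, and conjectured that wide non-linear networks behave in the same way. We prove that they do, and determine for how long. Let $h$ be the width, and let the activation be $\phi(s)=s+\kappa s^k+O(|s|^{k+1})$. Under a spectral gap condition, the two networks stay within $h^{-1/2+o(1)}$ of each other until time
$$(\tau_*+o(1))\Big(\frac{h}{2\log h}\Big)^{(k-1)/2},$$
where $\tau_*$ is the shortest blow-up time of an explicit differential equation on the input space. At that time a single neuron grows to constant size, and the networks remain a constant distance apart forever. For almost every sufficiently large dataset $\tau_*$ is finite, even for tanh, provided the embedding dimension is smaller than the input dimension. Up to this time, we also give the representation in closed form for every embedding dimension.

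## 1 Introduction

A self-supervised model is trained on relations between inputs, such as whether two images are views of the same object. Its loss usually has many minimisers, so the loss alone does not tell us which representation is learned. To find that out one has to follow the training trajectory. This is often possible for linear networks, and the conclusions are then carried over to wide non-linear networks by an approximation argument.

Esser, Mukherjee and Ghoshdastidar (2023), henceforth EMG, follow this plan for two-layer networks whose weight matrices have orthonormal columns. Their main result (Theorem 2) is a closed equation for the output of the linear network, and they identify its limit for one-dimensional embeddings (Theorem 3). For a non-linear network of width $h$, they show that the output is within $O(\log^2h/\sqrt h)$ of the linear one at initialisation (Theorem 1). The comparison during training is left open (Conjecture 1).

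*We show that the equation of EMG governs the non-linear network throughout the learning of the embedding and long after it, and we locate the time at which it stops doing so up to a factor $1+o(1)$.*

**Contrastive and non-contrastive losses.** Given $n$ anchors $x_i$ with positive samples $x_i^+$ and negative samples $x_i^-$, EMG consider the losses $\sum_i u(x_i)^\top(u(x_i^-)-u(x_i^+))$ and $-\sum_i u(x_i)^\top u(x_i^+)$ of an embedding $u:\mathbb R^d\to\mathbb R^z$. If we list all training inputs as $x_1,\dots,x_{\bar n}$, both take the form
$$\mathcal L(u)=\sum_{\alpha,\beta}A_{\alpha\beta}\,u(x_\alpha)^\top u(x_\beta)\tag{1}$$
with a symmetric matrix $A$ of rank $2n$. We allow any symmetric $A$.

**Contributions.**

- We extend the dynamics of EMG to non-linear networks, with error $h^{-1/2+o(1)}$ uniformly over a time interval of polynomial length in $h$ (Theorem 1(a)). This proves a strong form of their conjecture.
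- We show that this interval is optimal, including its leading constant (Theorem 1(b)). Afterwards the non-linear network has a smaller loss than every linear network with orthonormal weights.
- We show that this breakdown is generic (Proposition 2). The conjecture therefore cannot hold uniformly over all times, even for tanh.
- We solve the dynamics in closed form, up to a polynomially small error, for every embedding dimension (Theorem 2).

The appendix contains the proofs.

**Related works.** Apart from EMG, the closest results concern the neural tangent kernel scaling. Anil, Esser and Ghoshdastidar (2024) control the kernel for $O(h^{1/6})$ steps under cosine similarity losses. They also relate training with an orthonormal output layer to PCA of random features. Fleissner, Anil and Ghoshdastidar (2025) control the kernel under the Barlow Twins loss until a width-independent time at which the loss is small. These works use other parametrisations and losses, and do not cover the model of EMG. To our knowledge, no comparison during training was known for that model. For supervised networks, an early linear phase was established by Hu et al. (2020).

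The equation of EMG resembles Oja's flow (Yan, Helmke and Moore 1994), but has a second cubic term. Mode-by-mode solutions for linear networks appear in Saxe, McClelland and Ganguli (2014). The form of the solution in Theorem 2, including the Gram–Schmidt rule for its initial values, is due to Simon et al. (2023). They prove it for linear Barlow Twins from aligned initialisation, and derive it informally from small generic initialisation.

Our proofs use several known ideas. Fast convergence to a manifold of minimisers followed by a slow drift is studied by Li, Wang and Arora (2022) and by Boursier, Pesme and Dragomir (2025). Since the dimension grows with $h$ here, we need estimates for each neuron. Escape from small weights through a homogeneous gradient flow appears in Ge et al. (2021) and Kumar and Haupt (2025). Zhou, Barbier and Goldt (2026) use extreme values over neurons to estimate a specialisation time in supervised learning. Lemma 7 combines similarity variables (Giga and Kohn 1985), the Łojasiewicz argument for forced gradient flows (Huang and Takáč 2001), and the thinness of the set of trajectories that linger near a strict saddle (Jin et al. 2017).

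**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. We fix a ball around $0$ containing the data, and $\|u\|_\infty$ is the supremum of $|u(x)|$ over this ball. The data, $A$, $\phi$, $d$ and $z$ are fixed as $h\to\infty$, and "w.h.p." means with probability tending to one. Constants $K,c>0$ depend only on these fixed objects and may change between lines. Constants $K'$ may also depend on auxiliary parameters, but not on $h$. Throughout,
$$\rho=\sqrt{2\log h/h}.$$

## 2 SSL with Orthogonality Constraints

We use the model and the training rule of EMG.

**Definition 1 (Constrained training).** Let $u^\phi(x)=W_2^\top\phi(W_1x)$, where $W_1\in\mathbb R^{h\times d}$ and $W_2\in\mathbb R^{h\times z}$ have orthonormal columns. The two matrices are initialised independently and uniformly, and evolve by
$$\dot W_j=-(\mathbb I-W_jW_j^\top)\nabla_{W_j}\mathcal L,\qquad j=1,2.\tag{2}$$
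The network at time $t$ is $u^\phi_t$. The network with the identity activation, trained by (2) from the same initial weights, is $u^{\mathbb I}_t$.

The flow preserves the constraints, so it exists for all time. It does not increase the loss.

### 2.1 Learning Dynamics of the Linear Model

Let $C=\sum_{\alpha,\beta}A_{\alpha\beta}x_\alpha x_\beta^\top$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. We take its eigenvectors as the coordinate vectors $e_1,\dots,e_d$, so that $C=\Lambda$ is diagonal. With $q=W_1^\top W_2$ the linear network is $x\mapsto q^\top x$, and Theorem 2 of EMG states that
$$\dot q=f(q):=-2\big[2\Lambda q-\Lambda qq^\top q-qq^\top\Lambda q\big].\tag{3}$$

### 2.2 The Comparison at a Fixed Time

EMG conjecture that $u_t^\phi-u_t^{\mathbb I}\to0$ for each $t$ as $h\to\infty$. Read with $t$ fixed, this holds for a simple reason.

**Proposition 1 (Nothing is learned in bounded time).** *Let $\phi(0)=0$, $\phi'(0)=1$, and let $\phi'$ be locally Lipschitz. For any data and any fixed $T$, w.h.p.*
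$$\sup_{t\le T}\big(\|u^\phi_t\|_\infty+\|u_t^{\mathbb I}\|_\infty\big)\le K'\rho .$$

The output starts at distance of order $h^{-1/2}$ from the stationary point $q=0$, and learning takes time of order $\log h$. An informative comparison has to cover this period, during which perturbations are amplified by a power of $h$.

## 3 Learning Dynamics of Non-Linear SSL Models

From now on we make the following assumption.

**Assumption 1.**

1. We have $z\le d$ and $\lambda_1<\dots<\lambda_z<0$. If $z<d$, also $\lambda_z<\lambda_{z+1}$.
2. For some integer $k\ge2$ and some $\kappa\in\mathbb R$, $\phi\in C^{k+1}(\mathbb R)$ and $\phi(s)=s+\kappa s^k+O(|s|^{k+1})$ near $0$.

Every $C^3$ activation with $\phi(0)=0$ and $\phi'(0)=1$ satisfies the second condition with $k=2$. Let $P$ be the projection onto $e_1,\dots,e_z$, and put
$$\mathcal L_*=\lambda_1+\dots+\lambda_z,\qquad T_h=\rho^{1-k}=\Big(\frac h{2\log h}\Big)^{(k-1)/2}.$$
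Since $\|q\|_2\le1$, a linear network with orthonormal weights has loss $\operatorname{Tr}(q^\top\Lambda q)\ge\mathcal L_*$.

### 3.1 The Equation of a Single Neuron

At a minimiser of the linear loss we have $W_2=W_1q$ and $qq^\top=P$, while $W_1$ is arbitrary. The non-linearity breaks this tie. To leading order, a row $w$ of $W_1$ adds the following quantity $F(w)$ to the loss.

**Definition 2 (Neuron potential and lifetime constant).** For $w\in\mathbb R^d$ let
$$F(w)=2\kappa\sum_{\alpha,\beta}A_{\alpha\beta}\,(w^\top x_\alpha)^k\,(w^\top Px_\beta),\qquad V(w)=-\big(\mathbb I-\tfrac12P\big)\nabla F(w).$$
Let $\mathcal T(w)\in(0,\infty]$ be the maximal existence time of the solution of $p'=V(p)$ with $p(0)=w$. Set
$$\tau_*=\inf_{|w|=1}\mathcal T(w).$$

The field $V$ is the negative gradient of $F$ for the inner product with norm $|w|_*^2=|w|^2+|Pw|^2$. The directions in the range of $P$ count twice because both layers have to move along them.

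**Proposition 2 (The lifetime constant is generically finite).** *Let $F_*=-\min_{|w|_*=1}F(w)$.*

1. *We have $\tau_*<\infty$ if and only if $F_*>0$. In that case $2^{-(k-1)/2}\le (k^2-1)F_*\,\tau_*\le1$.*
2. *Suppose that $\kappa\ne0$ and $z<d\le\operatorname{rank}A$. Then $\tau_*<\infty$ for Lebesgue-almost every dataset that satisfies Assumption 1.*

### 3.2 Theoretical Analysis

Our main result compares the two networks on both sides of the time $\tau_*T_h$.

**Theorem 1 (Lifetime of the linear dynamics).** *Let Assumption 1 hold.*

*(a) For every $0<\tau<\tau_*$ and $\epsilon>0$, w.h.p.*
$$\sup_{0\le t\le\tau T_h}\|u_t^\phi-u_t^{\mathbb I}\|_\infty\le h^{-1/2+\epsilon}.$$
*On this interval all rows of $[W_1,W_2]$ have norm at most $K'\rho$. At $t=0$ the difference is at most $K\log^2h/h$.*

*(b) If $\tau_*<\infty$, there is $c>0$ such that for every $\tau>\tau_*$, w.h.p.*
$$\sup_{t\ge\tau T_h}\mathcal L(u^\phi_t)\le\mathcal L_*-c\qquad\text{and}\qquad\inf_{t\ge\tau T_h}\|u_t^\phi-u_t^{\mathbb I}\|_\infty\ge c .$$
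*Moreover, at some time before $\tau T_h$, one row of $[W_1,W_2]$ has norm at least $c$ while all other rows have norm at most $h^{-1/3}$.*

Thus the exponent $1/2$ that EMG obtain at initialisation holds for the whole lifetime. At initialisation itself, one more derivative of $\phi$ improves their dependence on $h$ by a factor $\sqrt h$.

**Example 1 (Two activations).** For $\phi=\tanh$ we have $k=3$ and $\kappa=-1/3$, and the lifetime is $\tau_*h/(2\log h)$. For the rescaled SiLU $\phi(s)=2s/(1+e^{-s})$ we have $k=2$ and $\kappa=1/2$, and the lifetime is $\tau_*\sqrt{h/(2\log h)}$. For either loss of EMG, Proposition 2 applies whenever $z<d\le2n$.

**Evolution of the representation.** We next describe what is learned before the breakdown. Apply Gram–Schmidt to $u_0^{\mathbb I}(e_1),\dots,u_0^{\mathbb I}(e_z)$ to obtain an orthonormal basis $o_1,\dots,o_z$ of $\mathbb R^z$. Put $\sigma_j(0)=\langle o_j,u^{\mathbb I}_0(e_j)\rangle>0$ and
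$$\sigma_j(t)=\Big(1+\big(\sigma_j(0)^{-2}-1\big)e^{8\lambda_jt}\Big)^{-1/2},\qquad \bar u_t(x)=\sum_{j=1}^z\sigma_j(t)\,\langle e_j,x\rangle\,o_j .$$

**Theorem 2 (Closed form for every embedding dimension).** *Under Assumption 1 there is $c>0$ such that for every $0<\tau<\tau_*$, w.h.p.*
$$\sup_{t\ge0}\|u^{\mathbb I}_t-\bar u_t\|_\infty\le h^{-c}\qquad\text{and}\qquad\sup_{t\le\tau T_h}\|u^\phi_t-\bar u_t\|_\infty\le h^{-c}.$$

Since $\sigma_j(0)$ is of order $h^{-1/2}$, the $j$-th eigenvector is learned at time $(1+o(1))\log h/(8|\lambda_j|)$. All $z$ directions are learned, so there is no dimension collapse. The bounds also cover inputs outside the training set.

**Remark 1 (Outline of the proof).** Training has three phases. The first lasts for time $O(\log h)$. In the coordinates of a triangular factorisation of $q$, equation (3) amplifies errors in this phase by only a bounded factor, once a short initial period has passed. In the second phase the network is close to a linear minimiser. The neurons are then nearly independent Gaussian vectors, the largest of norm about $\rho$, and each nearly follows $p'=V(p)$. In the third phase the fastest neuron blows up. Here we must exclude a tie, because many neurons growing together could exhaust the norm constraint while each of them stays small.

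## 4 Conclusion

Wide SSL networks with orthonormal weights follow the linear dynamics of EMG. They learn the leading eigenvectors one at a time, and keep them for a time polynomial in the width. For generic data this state is only metastable, and a single neuron ends it at time $(\tau_*+o(1))T_h$.

Our results concern gradient flow with fixed data and dimensions. They do not cover ReLU, repeated leading eigenvalues, or data with fewer than $z$ negative eigenvalues. When $\tau_*=\infty$, we make no claim beyond constant multiples of $T_h$. It remains open to describe the representation to which the non-linear network finally converges.

## Appendix

The appendix is organised as follows.

- A: Basic identities and proof of Proposition 1
- B: Proof of Proposition 2
- C: The learning phase
- D: The slow phase
- E: Proof of Theorem 1(a) and Theorem 2
- F: Two lemmas on blow-up
- G: Proof of Theorem 1(b)

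All estimates are for sufficiently large $h$.

### A. Basic Identities and Proof of Proposition 1

Write $D=-\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)$, so that $\mu_1>\dots>\mu_z>0$. Let $a_i$, $b_i$ and $y_i=(a_i,b_i)$ be the rows of $W_1$, $W_2$ and $Y=[W_1,W_2]$, viewed as column vectors. Then $\sum_i|y_i|^2=d+z$. Quantities without a superscript belong to the non-linear network, and the superscript $\mathbb I$ marks the linear one.

With $\psi(s)=\phi(s)-s$ we have
$$u(x)=q^\top x+\tilde u(x),\qquad \tilde u(x)=\sum_ib_i\,\psi(a_i^\top x).$$
Put $g_\alpha=2\sum_\beta A_{\alpha\beta}u(x_\beta)$ and $G=\sum_\alpha x_\alpha g_\alpha^\top$. Then
$$\nabla_{W_1}\mathcal L=W_2G^\top+N_1,\qquad\nabla_{W_2}\mathcal L=W_1G+N_2,$$
where the $i$-th row of $N=[N_1,N_2]$ is
$$N_{(i)}=\Big(\sum_\alpha(b_i^\top g_\alpha)\,\psi'(a_i^\top x_\alpha)\,x_\alpha,\ \ \sum_\alpha\psi(a_i^\top x_\alpha)\,g_\alpha\Big).$$
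Let $E=\|\tilde u\|_\infty+\|Y^\top N\|$. Then $G=-2Dq+O(E)$. All arguments of $\psi$ and all $g_\alpha$ are bounded, so Taylor's theorem gives
$$|N_{(i)}|\le K|y_i|^k,\qquad E\le K\sum_i|y_i|^{k+1}.\tag{4}$$
Keeping the quadratic term of $\psi$ separately gives
$$E\le K\Big\|\sum_iy_i^{\otimes3}\Big\|+K\sum_i|y_i|^4.\tag{5}$$

Let $\Pi=\mathbb I-W_1W_1^\top$ and $R=\Pi W_2=W_2-W_1q$. The flow (2) reads
$$\dot W_1=-RG^\top-\Pi N_1,\qquad\dot W_2=-(W_1-W_2q^\top)G-(\mathbb I-W_2W_2^\top)N_2.\tag{6}$$
It follows that
$$\dot q=f(q)+O(E),\qquad\dot y_i=H_ty_i-N_{(i)},\tag{7}$$
where the matrix $H_t$ does not depend on $i$, and
$$H_t=H(q)+O(E),\qquad H(q)=2\begin{pmatrix}-Dqq^\top&Dq\\ q^\top D&-q^\top Dq\end{pmatrix}.$$
For the linear network $N=0$ and $E=0$.

**Lemma 1 (Initialisation).** *W.h.p., at $t=0$,*
$$\max_i|y_i|\le K\rho,\qquad\Big\|\sum_iy_i^{\otimes3}\Big\|\le\rho^2\log h,\qquad\|q\|\le\rho,$$
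*and, if $z\le d$, $\min_j\sigma_j(0)\ge h^{-1/2}/\log h$.*

*Proof.* A uniform matrix with orthonormal columns can be written as $\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ standard Gaussian, and $\Xi^\top\Xi/h=\mathbb I+O_{\mathbb P}(h^{-1/2})$. The Gaussian tail bound gives the first claim. By the central limit theorem, $\sqrt h\,q(0)$ converges in law to a standard Gaussian matrix, which gives the last two claims.

The law of $Y$ is invariant under independent sign changes of its rows. Over these signs, the mean of $\|\sum_iy_i^{\otimes3}\|^2$ is $\sum_i|y_i|^6$, which is at most $K\rho^4$ when the first claim holds. Markov's inequality gives the second claim. ∎

*Proof of Proposition 1.* Under the hypothesis of the proposition, (4) holds with $k=2$ and (7) is valid. Hence $|\dot y_i|\le K|y_i|$, so $\max_i|y_i|\le K'\rho$ and $E\le K'\rho$ on $[0,T]$. Since $\|\dot q\|\le K\|q\|+KE$, Grönwall's inequality gives $\|q\|\le K'\rho$. The same argument applies to the linear network. ∎

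### B. Proof of Proposition 2

*Part 1.* The polynomial $F$ is homogeneous of degree $k+1$. Along $p'=V(p)$, Euler's identity gives
$$|p|_*'=-(k+1)F(p)/|p|_*\le(k+1)F_*|p|_*^k .$$
If $F_*\le0$, no solution blows up. Otherwise $\mathcal T(w)\ge[(k^2-1)F_*|w|_*^{k-1}]^{-1}$. Equality holds on the ray through a minimiser of $F$ on $\{|w|_*=1\}$, because this ray is invariant. Now use $|w|\le|w|_*\le\sqrt2|w|$.

*Part 2.* Let $X\in\mathbb R^{\bar n\times d}$ be the data matrix in the eigenbasis of $C$, with columns $X_1,\dots,X_d$. Outside a null set of datasets, $\operatorname{rank}(AX)=d$. We have $X_i^\top AX_j=0$ for $i\ne j$. Since $Pe_d=0$,
$$F(e_d+se_1)=2\kappa s\,X_1^\top AX_d^{\circ k}+O(s^2),$$
where $\circ k$ is the entrywise power. Thus $\tau_*=\infty$ forces $X_1^\top AX_d^{\circ k}=0$.

Let $\mathcal Z$ be the semialgebraic set of matrices satisfying all these conditions. Choose the columns in the order $X_d,X_1,\dots,X_{d-1}$. Each column satisfies one independent linear equation for each earlier column. In addition, either $X_1$ satisfies a further independent equation, or $AX_d$ and $AX_d^{\circ k}$ are linearly dependent.

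The latter is a proper algebraic condition on $X_d$. Indeed, it fails for a vector whose only non-zero entries are $1$ and $2$, placed at two independent columns of $A$. Hence $\dim\mathcal Z\le\bar nd-\binom d2-1$. In the original coordinates the exceptional datasets lie in $\mathcal Z\cdot O(d)$. This set has dimension less than $\bar nd$, so it is null. ∎

### C. The Learning Phase

Both flows commute with right multiplication of $W_2$ by a fixed orthogonal matrix, and this operation does not change $W_1(t)$. We may therefore assume that $o_1,\dots,o_z$ is the standard basis. Then $q(0)_{ij}=0$ for $j>i$, and $q(0)_{jj}=\sigma_j(0)$.

Let $\Sigma(t)$ be the $d\times z$ diagonal matrix with entries $\sigma_j(t)$. It solves (3), because $\dot\sigma_j=4\mu_j\sigma_j(1-\sigma_j^2)$. The function $\omega=\sum_j\sigma_j(1-\sigma_j)$ satisfies
$$\int_0^\infty\omega\,dt\le\sum_{j\le z}\int_0^1\frac{d\sigma}{4\mu_j(1+\sigma)}\le K.\tag{8}$$

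**Lemma 2 (Stability of the linear dynamics).** *There are $c_1,K_1>0$ such that the following holds on the event of Lemma 1, for every sufficiently small fixed $\epsilon>0$. Let $T=O(\log h)$. Let $q$ be a $C^1$ curve on $[0,T]$ that starts at $q(0)$ and satisfies $\|q\|_2\le1$ and $\|\dot q-f(q)\|\le h^{-1+\epsilon}$. Then on $[0,T]$,*
$$\|q-\Sigma\|\le Kh^{-c_1\epsilon},\qquad\|q-q^{\mathbb I}\|\le h^{-1/2+K_1\epsilon}.$$

*Proof.* Let $c_1>0$ be the minimum of $1$ and the gaps $\mu_i-\mu_j$ with $i\le z$ and $i<j$. Note that $q^{\mathbb I}$ also satisfies the hypotheses.

*Step 1: the initial period.* Put $t_1=\epsilon\log h$. On $\{\|q\|_2\le1\}$ the map $f$ is Lipschitz, and $f(q)=4Dq+O(\|q\|^3)$. For $t\le t_1$, Grönwall's inequality gives
$$\|q\|+\|\Sigma\|\le h^{-1/2+K\epsilon},\qquad\|q(t)-e^{4Dt}q(0)\|\le h^{-1+K\epsilon}.\tag{9}$$
This proves the lemma up to time $t_1$. The ratios $\sigma_i(0)/\sigma_j(0)$ are at most polylogarithmic, so the formula for $\sigma_j$ shows that $\sigma_1\ge\dots\ge\sigma_z$ for all $t\ge t_1$.

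*Step 2: triangular coordinates.* Write $q=LSU$ with the following factors.

- $L=\mathbb I_d+l$, where $l$ is strictly lower triangular and supported on the first $z$ columns.
- $S$ is $d\times z$ diagonal, with entries $s_j=e^{\zeta_j}$.
- $U=\mathbb I_z+v$, where $v$ is strictly upper triangular.

Then $\chi=(l,v,\zeta)$ is a coordinate system on the matrices with positive leading principal minors. For a variation $dq$, put $X=L^{-1}\,dq\,U^{-1}$. For $i<j$,
$$(L^{-1}dL)_{ji}=X_{ji}/s_i,\qquad d\zeta_i=X_{ii}/s_i,\qquad(dU\,U^{-1})_{ij}=X_{ij}/s_i.\tag{10}$$
The matrix $\Sigma(t)$ has coordinates $\bar\chi(t)=(0,0,\log\sigma(t))$. Within distance $1$ of $\bar\chi(t)$, (10) and Lemma 1 give
$$|d\chi|\le K\sqrt h\,\log h\,\|dq\|,\qquad\|dq\|\le K|d\chi|.\tag{11}$$

The matrix $e^{4Dt_1}q(0)$ has coordinates
$$v=0,\qquad\zeta=\log\sigma(t_1)+O(h^{-1+K\epsilon}),\qquad l_{ji}=e^{4(\mu_j-\mu_i)t_1}\frac{q(0)_{ji}}{\sigma_i(0)}=O(h^{-3c_1\epsilon}).$$
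Apply (9) and (11) along the segments from this matrix to $q(t_1)$ and to $q^{\mathbb I}(t_1)$. For small $\epsilon$ we obtain
$$|\chi(t_1)-\bar\chi(t_1)|\le h^{-2c_1\epsilon},\qquad|\chi(t_1)-\chi^{\mathbb I}(t_1)|\le h^{-1/2+K\epsilon}.\tag{12}$$

*Step 3: the Jacobian.* We have $f(q)=Bq$ with $B=4D-2(Dqq^\top+qq^\top D)$. Put $\tilde B=L^{-1}BL$. By (10), equation (3) becomes a system $\dot\chi=\mathcal F(\chi)$ given by
$$(L^{-1}\dot L)_{ji}=\tilde B_{ji},\qquad\dot\zeta_i=\tilde B_{ii},\qquad(\dot UU^{-1})_{ij}=\tilde B_{ij}\,s_j/s_i.$$
So $\mathcal F$ is a polynomial in $l$, $v$, the $s_i$, and the ratios $s_j/s_i$ with $i<j$. For $t\ge t_1$ its second derivatives are therefore bounded within distance $1$ of $\bar\chi(t)$.

Set $\sigma_j=0$ for $j>z$. At $\bar\chi$ the matrix $B$ is diagonal, with entries $B_i=4\mu_i(1-\sigma_i^2)$. To first order in $(l,v)$ the diagonal of $\tilde B$ does not change, and for $i<j$,
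$$\tilde B_{ij}=-2(\mu_i+\mu_j)(\sigma_i^2l_{ji}+\sigma_i\sigma_jv_{ij}),\qquad\tilde B_{ji}=\tilde B_{ij}+(B_j-B_i)l_{ji}.$$
Hence the Jacobian of $\mathcal F$ at $\bar\chi$ is symmetric and block diagonal, with these blocks.

- For $\zeta_i$, the scalar $-8\mu_i\sigma_i^2\le0$.
- For $l_{ji}$ with $j>z$, the scalar $-(\mu_i-\mu_j)(4-2\sigma_i^2)\le0$.
- For $(l_{ji},v_{ij})$ with $i<j\le z$, the matrix
$$\begin{pmatrix}B_j-B_i&0\\0&0\end{pmatrix}-2(\mu_i+\mu_j)\begin{pmatrix}\sigma_i^2&\sigma_i\sigma_j\\\sigma_i\sigma_j&\sigma_j^2\end{pmatrix}.$$

At $(\sigma_i,\sigma_j)=(0,0)$ the last matrix is $\operatorname{diag}(4(\mu_j-\mu_i),0)$. At $(1,0)$ it is $\operatorname{diag}(2(\mu_j-\mu_i),0)$. At $(1,1)$ it is a negative multiple of the all-ones matrix. All three are negative semidefinite. Since $\sigma_i\ge\sigma_j$, the pair $(\sigma_i,\sigma_j)$ lies within $2\omega$ of one of these points. The largest eigenvalue of the Jacobian is therefore at most $K\omega(t)$.

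*Step 4: conclusion.* For $\chi_1,\chi_2$ within distance $h^{-c_1\epsilon}$ of $\bar\chi(t)$, Step 3 gives
$$\langle\chi_1-\chi_2,\mathcal F(\chi_1)-\mathcal F(\chi_2)\rangle\le K\big(\omega(t)+h^{-c_1\epsilon}\big)|\chi_1-\chi_2|^2 .$$
By (8), the coefficient has bounded integral over $[t_1,T]$. By (11), $|\dot\chi-\mathcal F(\chi)|\le h^{-1/2+2\epsilon}$. As long as $\chi$ and $\chi^{\mathbb I}$ stay within $h^{-c_1\epsilon}$ of $\bar\chi$, Grönwall's inequality and (12) give
$$|\chi-\bar\chi|+|\chi^{\mathbb I}-\bar\chi|\le Kh^{-2c_1\epsilon},\qquad|\chi-\chi^{\mathbb I}|\le h^{-1/2+K\epsilon}.$$
So they stay there until time $T$, and the second bound in (11) finishes the proof. ∎

**Lemma 3 (The network in the learning phase).** *Let $T=O(\log h)$, and let $\epsilon>0$ be small and fixed. On the event of Lemma 1, the non-linear network satisfies the conclusions of Lemma 2 on $[0,T]$. On the same interval,*
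$$\max_i|y_i|\le K\rho,\qquad E\le K\rho^2\log h,\qquad\max_i|y_i-y_i^{\mathbb I}|\le h^{-9/10}.$$

*Proof.* Stop the flow when $E$ reaches $h^{-1+\epsilon/2}$ or $\max_i|y_i|$ reaches $K_2\rho$, where $K_2$ is a large constant. Until then Lemma 2 applies, so $H_t=H(\Sigma)+O(h^{-c_1\epsilon})$.

The matrix $H(\Sigma)$ is symmetric. Its non-zero eigenvalues are $2\mu_j\sigma_j(\pm1-\sigma_j)\le K\omega$. By (8), the propagator $\Psi(t,t')$ of $\dot y=H_ty$ is bounded for $t'\le t$, by a constant independent of $K_2$. By (4) and (7),
$$y_i(t)=\Psi(t,0)y_i(0)+O(K_2^2\rho^2\log h).$$
For a large fixed $K_2$ this gives $|y_i|<K_2\rho$. Since $\sum_i|y_i|^2=d+z$, it also gives
$$\sum_iy_i(t)^{\otimes3}=\Psi(t,0)^{\otimes3}\sum_iy_i(0)^{\otimes3}+O(\rho^2\log h).$$
Lemma 1 and (5) now give $E\le K\rho^2\log h$. So the flow is not stopped before $T$.

Finally,
$$\tfrac d{dt}(y_i-y_i^{\mathbb I})=H(q^{\mathbb I})(y_i-y_i^{\mathbb I})+O\big(h^{-1/2+K_1\epsilon}\rho+\rho^2\big).$$
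The propagator of $H(q^{\mathbb I})$ is bounded for the same reason as above, which gives the last claim. ∎

### D. The Slow Phase

Let $r_i=b_i-q^\top a_i$ be the rows of $R$. The slow variables are the rows $w_i=a_i+\frac12qr_i$ of
$$W=W_1+\tfrac12Rq^\top .$$
We measure the distance to the linear minimisers by
$$\delta=\big(\|R\|^2+\|(\mathbb I-P)q\|^2\big)^{1/2}.$$
We measure the size of the neurons by the non-decreasing functions
$$m_i(t)=\rho\vee\sup_{t'\le t}|y_i(t')|,\qquad m=\max_im_i,\qquad\nu(t)=\rho^{k-1}\vee\sup_{t'\le t}\Big(\sum_i|y_i(t')|^{2k}\Big)^{1/2}.$$
By (4) and the Cauchy–Schwarz inequality, $\|N\|+E\le K\nu$. Also $\nu\le Km^{k-1}$.

Since $q^\top q=\mathbb I-R^\top R$, the singular values of the top $z\times z$ block of $q$ are $1+O(\delta^2)$. Consequently
$$\begin{gathered}qq^\top=P+O(\delta),\qquad q^\top Dq\succeq(\mu_z-K\delta)\mathbb I,\qquad(\mathbb I-qq^\top)Dq=O(\delta),\\ f(q)=O(\delta),\qquad\operatorname{Tr}(q^\top\Lambda q)=\mathcal L_*+O(\delta^2).\end{gathered}\tag{13}$$

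**Lemma 4 (Reduction to the slow variables).** *There are $K_0,c_2>0$ such that, with $t_0=3K_0\log h$, the following holds on the event of Lemma 1. For all $t\ge t_0$ with $m(t)\le c_2$,*
$$\delta\le K\nu,\qquad|r_i|\le Km^{k-1}m_i,\qquad\|P\dot q\|\le K\nu^2,\tag{14}$$
$$\dot w_i=V(w_i)-\sum_jV(w_j)\,w_j^\top w_i+O(m^km_i).\tag{15}$$
*Moreover, $\|q^{\mathbb I}(t)-q^{\mathbb I}(t_0)\|+\|\Sigma(t)-\Sigma(t_0)\|\le1/h$ for all $t\ge t_0$.*

*Proof.* We compute $\Pi\dot R$ from (6), and use $W_1^\top\dot R=-\dot W_1^\top R$, which follows from $W_1^\top R=0$. This gives
$$\dot R=RQ-\Pi(N_2-N_1q)-W_1\dot W_1^\top R,\tag{16}$$
where $Q=q^\top G+G^\top q+W_2^\top N_2=-4q^\top Dq+O(\nu)$. For $q_\perp=(\mathbb I-P)q$, which is zero if $z=d$, equation (7) gives
$$\dot q_\perp=2Dq_\perp(2\mathbb I-q^\top q)-2q_\perp q^\top Dq+O(\nu).$$

*The distance $\delta$.* Take inner products of these equations with $R$ and $q_\perp$. The last term of (16) is orthogonal to $R$. By (13), $\mu_z>0$ and $\mu_z>\mu_{z+1}$, we get
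$$\tfrac12\tfrac d{dt}\delta^2\le-c\delta^2+K\nu\delta$$
while $\delta$ and $m$ are below small constants. For large $K_0$, Lemma 3 gives $\delta(t_0/3)=o(1)$. If $c_2$ is small, $\delta$ therefore stays small, and
$$\delta(t)\le e^{-c(t-t_0/3)}+K\nu(t).$$
Choose $K_0$ so large that $e^{-ct_0/3}\le h^{-k}$. Then $\delta\le K\nu$ for $t\ge2t_0/3$.

For the linear network the forcing vanishes, so $\delta^{\mathbb I}$ and $\|\dot q^{\mathbb I}\|$ decay exponentially. Together with the formula for $\sigma_j$, this proves the last claim of the lemma.

*The rows of $R$.* Let $t\ge2t_0/3$. From (6), (13) and $W_1-W_2q^\top=W_1(\mathbb I-qq^\top)-Rq^\top$ we obtain
$$\|\dot W_1\|+\|\dot W_2\|+\|\dot q\|\le K\nu .$$
Row $i$ of (16) reads $\dot r_i=Q^\top r_i+O(m^{k-1}|y_i|)$, and the symmetric part of $Q$ is at most $-c\mathbb I$. Integrating from $2t_0/3$ gives the bound on $r_i$.

*The rotation of the embedding.* Since $W_j^\top\dot W_j=0$ and $W_1q=W_2-R$,
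$$q^\top\dot q=q^\top\dot W_1^\top R-R^\top\dot W_2=O(\nu^2).$$
Also $q_\perp^\top\dot q=O(\nu^2)$, so $q^\top P\dot q=O(\nu^2)$. The top block of $q$ has a bounded inverse, which completes the proof of (14).

*The slow equation.* From (6) and (16),
$$\dot W=R\big[-G^\top+\tfrac12Qq^\top+\tfrac12\dot q^\top\big]-\tfrac12W_1\dot W_1^\top Rq^\top+\Pi Z,$$
where $Z=-N_1(\mathbb I-\frac12qq^\top)-\frac12N_2q^\top$. The square bracket equals $2q^\top D(\mathbb I-qq^\top)+O(\nu)=O(\nu)$. Row $i$ of the first two terms is therefore $O(m^{2k-2}m_i)$. This is $O(m^km_i)$ because $k\ge2$.

To evaluate $Z$, substitute
$$b_i=q^\top a_i+r_i,\qquad a_i=w_i+O(|r_i|),\qquad qg_\alpha=2\sum_\beta A_{\alpha\beta}Px_\beta+O(\nu),$$
together with $qq^\top=P+O(\nu)$ and the Taylor expansions of $\psi$ and $\psi'$. Row $i$ of $Z$ then equals
$$V(w_i)+O\big(|y_i|^{k+1}+\nu|y_i|^k+|r_i||y_i|^{k-1}\big)=V(w_i)+O(m^k|y_i|).$$
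The matrix of these errors has Frobenius norm $O(m^k)$. So row $i$ of $\Pi Z$ is
$$V(w_i)-\sum_jV(w_j)\,a_j^\top a_i+O(m^k|y_i|).$$
Replacing $a_j^\top a_i$ by $w_j^\top w_i$ costs at most $K\nu(\|R\||y_i|+|r_i|)\le Km^km_i$. This proves (15). ∎

**Rescaling.** Put
$$p_i(s)=\frac{w_i(t_0+sT_h)}\rho,\qquad\ell_i(s)=1\vee\sup_{0\le s'\le s}|p_i(s')|_*,\qquad\ell=\max_i\ell_i .$$
We have $|w_i|\le K|y_i|$ and $|y_i|\le K(|w_i|+|r_i|)$. Lemma 3 and (14) then give $m_i\le K\rho\ell_i+Km^{k-1}m_i$. After decreasing $c_2$, this yields $m_i\le K\rho\ell_i$. By continuity there is $c_3>0$ such that Lemma 4 applies as long as $\rho\ell\le c_3$. In that range,
$$p_i'=V(p_i)+\Gamma p_i+O(\rho\,\ell^k\ell_i),\qquad\Gamma=-\rho^2\sum_jV(p_j)p_j^\top,\qquad\rho^2\sum_j|p_j|^2\le K.\tag{17}$$

**Gaussian initial values.** The linear flow commutes with left multiplication of both weight matrices by an element of $O(h)$. Hence $W_1^{\mathbb I}(t_0)$ is uniformly distributed. Use its Gaussian representation from the proof of Lemma 1, together with Lemma 3 and (14). On an enlarged probability space we obtain independent vectors $\xi_i\sim\mathcal N(0,\mathbb I_d/(2\log h))$ such that w.h.p.
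$$\max_i|p_i(0)-\xi_i|\le h^{-1/3}.\tag{18}$$
By Gaussian tail bounds and Markov's inequality, each of the following holds w.h.p.

- **(G1)** $\max_i|\xi_i|\le1+o(1)$. For fixed $\epsilon\in(0,1)$, at most $h^{2\epsilon}$ indices have $|\xi_i|>1-\epsilon$.
- **(G2)** $\rho^2\sum_i|\xi_i|^2\le2d$ and $\rho^2\sum_i|\xi_i|^{k+1}\le(\log h)^{-1/4}$.
- **(G3)** A fixed open set that meets the open unit ball contains some $\xi_i$.

For (G3), note that such a set has probability at least $h^{-\vartheta}$ for some $\vartheta<1$.

**A reference system.** Fix $r\ge9/10$ and $\tau>0$ with $\tau r^{k-1}<\tau_*$. Let $\mathcal B=\{j:|\xi_j|\le r\}$, and let $\mathcal I$ be its complement. For all $i$, define
$$\bar p_i'=V(\bar p_i)+\bar\Gamma\bar p_i,\qquad\bar p_i(0)=\xi_i,\qquad\bar\Gamma=-\rho^2\sum_{j\in\mathcal B}V(\bar p_j)\bar p_j^\top .$$
The matrix $\bar\Gamma$ depends only on $(\xi_j)_{j\in\mathcal B}$. Let $M=h^\gamma$ with $0<\gamma\le1/(7k+7)$. Let $s_1$ be the minimum of $\tau$ and the first time at which $\ell=M$. On $[0,s_1]$, equation (17) is valid, and its error term is at most $K\rho M^{k+1}\le h^{-1/3}$.

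**Lemma 5 (The bulk stays bounded).** *W.h.p. $\bar\Gamma$ is defined on $[0,\tau]$ and satisfies $\sup\|\bar\Gamma\|=o(1)$. Moreover, on $[0,s_1]$,*
$$\max_{j\in\mathcal B}|p_j|\le K',\qquad\|\Gamma-\bar\Gamma\|\le K'h^{-1/3}.$$

*Proof.* By homogeneity, $\mathcal T(w)\ge\tau_*r^{1-k}>\tau$ for $|w|\le r$. By compactness, the solutions of $p'=V(p)$ from this ball are uniformly bounded on $[0,\tau]$. By Grönwall's inequality they remain so if we add a linear term with a sufficiently small coefficient. Since $|V(p)|\le K'|p|$ on bounded sets, such solutions satisfy $|p(s)|\le K'|p(0)|$.

Thus, as long as $\|\bar\Gamma\|$ is below a small constant, (G2) gives $\|\bar\Gamma\|\le K'(\log h)^{-1/4}$. By continuity this holds on all of $[0,\tau]$.

Let $\Delta=\max_{j\in\mathcal B}|p_j-\bar p_j|$. While $\Delta\le1$ and $s\le s_1$,
$$\|\Gamma-\bar\Gamma\|\le K\Delta\,\rho^2\sum_{j\in\mathcal B}(|p_j|+|\bar p_j|)^k+K\rho^2|\mathcal I|M^{k+1}\le K'\Delta+h^{-1/2}.$$
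Here we used $k\ge2$, (17), (G2), and the bound $|\mathcal I|\le h^{1/5}$ from (G1). Hence $|p_j'-\bar p_j'|\le K'(\Delta+h^{-1/3})$ for $j\in\mathcal B$. By (18) and Grönwall's inequality, $\Delta\le K'h^{-1/3}$. ∎

### E. Proof of Theorem 1(a) and Theorem 2

Given $\tau<\tau_*$, choose $r>1$ with $\tau r^{k-1}<\tau_*$. By (G1), w.h.p. $\mathcal I$ is empty. Lemma 5 then gives $\ell\le K'$, and so $s_1=\tau$. Thus $m\le K'\rho$ and $\nu\le K'\rho^{k-1}$ up to time $t_0+\tau T_h$. For $t_0\le t\le\tau T_h$, (14) gives
$$\|q(t)-q(t_0)\|+\|\tilde u_t\|_\infty\le K'\big(\rho^{k-1}+T_h\rho^{2k-2}\big)\le K'\rho^{k-1}.$$
After $t_0$, the matrices $q^{\mathbb I}$ and $\Sigma$ move by at most $1/h$. On $[0,t_0]$, Lemmas 2 and 3 give
$$\|q-q^{\mathbb I}\|\le h^{-1/2+K_1\epsilon},\qquad\|q^{\mathbb I}-\Sigma\|\le Kh^{-c_1\epsilon},\qquad\|\tilde u_t\|_\infty\le K\log^2h/h .$$
Since $\epsilon$ can be arbitrarily small, Theorem 1(a) follows. Since $\bar u_t(x)=\Sigma(t)^\top x$, fixing one small $\epsilon$ gives Theorem 2. ∎

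### F. Two Lemmas on Blow-Up

Assume that $\tau_*<\infty$. In this section only, all norms, gradients and Hessians refer to the inner product of $|\cdot|_*$. In particular $V=-\nabla F$.

**Lemma 6 (A large neuron keeps growing).** *There are $c_0,\eta>0$ with the following property. Let $p$ be a $C^1$ curve on $[0,T]$, with $T\le3\tau_*$, such that $|p(0)|\le2$ and $|p'-V(p)|\le\eta(1+|p|)^k$. Then, from the first time at which $|p|=3$ onwards,*
$$F(p)\le-c_0|p|^{k+1}\qquad\text{and}\qquad|p|'\ge c_0|p|^k .$$

*Proof.* Let $\hat p=p/|p|$, and let $\nabla_S$ be the gradient on the unit sphere. Where $|p|\ge1$,
$$|p|'=|p|^k\big(-(k+1)F(\hat p)+O(\eta)\big),\qquad F(\hat p)'=|p|^{k-1}\big(-|\nabla_SF(\hat p)|^2+O(\eta)\big).$$
By Sard's theorem, choose $c_0>0$ such that $-c_0$ is a regular value of $F$ on the sphere and $3^k(k+2)c_0<1/(3\tau_*)$. Choose $\eta$ so small that the first error term is at most $c_0$, and that $F(\hat p)'<0$ whenever $F(\hat p)=-c_0$.

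The region $\{|p|\ge1,\ F(\hat p)\le-c_0\}$ is then forward invariant, and both conclusions hold in it. Outside this region, $2\le|p|\le3$ implies $|p|'\le3^k(k+2)c_0<1/(3\tau_*)$. So $|p|$ cannot pass from $2$ to $3$ without entering the region. ∎

The next lemma shows that few initial values are close to blow-up at a prescribed time. It needs no non-degeneracy assumption on $F$.

**Lemma 7 (Blow-up times do not concentrate).** *There are $K,c_4>0$ with the following property. Let $T\le3\tau_*$ and $J\ge1$, and let $\Gamma_0:[0,T]\to\mathbb R^{d\times d}$ be continuous with operator norm at most $\eta$. Let $\Omega$ be the set of initial values $|p(0)|\le2$ for which the solution of $p'=V(p)+\Gamma_0p$ exists on $[0,T]$ and has $|p(T)|\ge J$. Then $\operatorname{vol}(\Omega)\le KJ^{-c_4}$.*

*Proof.* We may assume that $J$ is large and that $\Omega$ is non-empty.

*Step 1: similarity variables.* Consider a solution that starts in $\Omega$. After $|p|$ reaches $3$, Lemma 6 gives $-K\le(|p|^{1-k})'\le-c$. So there is a constant $T_0>0$ such that $T\ge T_0$ and, on $[T-T_0,T]$,
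$$|p(s)|\ge3,\qquad c(T-s)\le|p(s)|^{1-k}\le J^{1-k}+K(T-s).$$
Since $|p|$ increases once it exceeds $3$, we also have $|p|\le K$ on $[0,T-T_0]$.

Put $T-s=T_0e^{-\theta}$ and $v(\theta)=(T-s)^{1/(k-1)}p(s)$. For $0\le\theta\le\Theta:=(k-1)\log J$, the point $v$ lies in a fixed compact annulus $\mathcal A$ that does not contain $0$. It satisfies
$$\frac{dv}{d\theta}=-\nabla\Phi(v)+T_0e^{-\theta}\Gamma_0v,\qquad\Phi(v)=F(v)+\frac{|v|^2}{2(k-1)}.\tag{19}$$
The divergence is bounded along these trajectories, both for $s\le T-T_0$ and in (19). By Liouville's formula, the injective map $p(0)\mapsto v(\theta)$ has Jacobian determinant at least $ce^{-K_3\theta}$ on $\Omega$, for a constant $K_3$.

*Step 2: bounded length.* Choose $b(\theta)=Ke^{-\theta}$ so that it bounds the last term of (19), and let $\mathcal E(v,b)=\Phi(v)+b^2$. With $g=|\nabla\Phi(v)|$,
$$\frac{d\mathcal E}{d\theta}\le-g^2+gb-2b^2\le-\frac{(g+b)^2}4\le-\frac18\,|\nabla\mathcal E|\,\Big|\frac{dv}{d\theta}\Big| .$$
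We use the gradient inequality of Łojasiewicz (1965): near any point $x_0$, a real analytic function $\mathcal E$ satisfies $|\nabla\mathcal E|\ge c|\mathcal E-\mathcal E(x_0)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.

By compactness there are a finite set $\mathcal V\subset\mathbb R$ and $\vartheta<1$ such that $|\nabla\mathcal E|\ge c\operatorname{dist}(\mathcal E,\mathcal V)^\vartheta$ on $\mathcal A\times[0,K]$. Since $\mathcal E$ decreases strictly within a bounded interval, the length of $v$ on $[0,\Theta]$ is at most
$$K\int_{-K}^{K}\operatorname{dist}(x,\mathcal V)^{-\vartheta}\,dx=:K_4<\infty .$$

*Step 3: a local estimate.* We claim that every $v_0\in\mathcal A$ is the centre of an open ball $\mathcal U$ with the following property. For all large $\theta$ and $\theta'$, consider the solutions of (19) that stay in $\mathcal U$ during $[\theta,\theta+\theta']$. Their values at time $\theta$ form a set of volume at most $Ke^{-\theta'/2}$. The ball and the constants do not depend on $\Gamma_0$ or $T$.

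If $\nabla\Phi(v_0)\ne0$, this set is empty for a small ball. Otherwise let $\mathcal H=-\nabla^2\Phi(v_0)$. Euler's identity gives $\nabla^2F(v_0)v_0=k\nabla F(v_0)$, and here $\nabla F(v_0)=-v_0/(k-1)$. Hence $\mathcal Hv_0=v_0$, and the largest eigenvalue $\lambda$ of $\mathcal H$ is at least $1$. Let $\gamma_0$ be its gap to the next distinct eigenvalue, with $\gamma_0=1$ if there is none. Fix $0<\varepsilon<\min(\gamma_0,1)/4$.

If $\mathcal U$ is small and $\theta$ is large, the difference $\zeta$ of two solutions in $\mathcal U$ satisfies $|\zeta'-\mathcal H\zeta|\le\varepsilon|\zeta|$. Split $\zeta=\zeta_++\zeta_-$ along the top eigenspace and its orthogonal complement. On the cone $|\zeta_-|\le|\zeta_+|$,
$$|\zeta_+|'\ge(\lambda-2\varepsilon)|\zeta_+|,\qquad|\zeta_-|'\le(\lambda-\gamma_0)|\zeta_-|+2\varepsilon|\zeta_+| .$$
So the cone is forward invariant, and in it $|\zeta_+|$ grows at exponential rate at least $1/2$. Every line parallel to a fixed top eigenvector therefore meets our set in a set of diameter at most $Ke^{-\theta'/2}$. Fubini's theorem proves the claim.

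*Step 4: conclusion.* Cover $\mathcal A$ by finitely many such balls, and let $\varepsilon_0$ be a Lebesgue number of the cover. Fix an integer $j_0>K_4/\varepsilon_0$, and put
$$\theta_j=(2K_3+3)^{j-j_0}\,\Theta,\qquad0\le j\le j_0 .$$
By Step 2, each trajectory from $\Omega$ has length less than $\varepsilon_0$ on some interval $[\theta_j,\theta_{j+1}]$. It therefore stays in one ball of the cover during that interval. Steps 1 and 3 give
$$\operatorname{vol}(\Omega)\le K\sum_{j<j_0}e^{K_3\theta_j-(\theta_{j+1}-\theta_j)/2}=K\sum_{j<j_0}e^{-\theta_j}\le KJ^{-c_4},$$
with $c_4=(k-1)(2K_3+3)^{-j_0}$. ∎

### G. Proof of Theorem 1(b)

We use the reference system of Appendix D with $r=1-\epsilon$ and $M=h^\gamma$. The constant $\gamma$ is fixed in Step 2, and $\epsilon\le1/10$ is then fixed in Step 3. Let
$$\tau_*<\tau<\min(2,r^{1-k})\,\tau_* .$$
We show that w.h.p. the loss drops below $\mathcal L_*-c$ by rescaled time $\tau+o(1)$, with $c$ independent of $\tau$. This suffices, because $t_0=o(T_h)$ and $\tau$ can be arbitrarily close to $\tau_*$.

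By (18) and (G1), $|p_i(0)|_*\le2$ and $|\xi_i|_*\le2$ for all $i$. By (17) and Lemma 5, uniformly in $i$ and on $[0,s_1]$,
$$|p_i'-V(p_i)|_*\le o(1)\,(1+|p_i|_*).\tag{20}$$
So Lemma 6 applies to every neuron on $[0,s_1]$.

**Step 1: some neuron reaches $M$.** By the definition of $\tau_*$ and homogeneity, there is $\xi^\circ$ with $|\xi^\circ|<1$ and $\mathcal T(\xi^\circ)<\tau$. Choose $J\ge3$ such that
$$\frac{J^{1-k}}{(k-1)c_0}<\tau-\mathcal T(\xi^\circ).$$
The solution of $p'=V(p)$ from $\xi^\circ$ has $|p(s^\circ)|_*>J$ at some time $s^\circ<\mathcal T(\xi^\circ)$.

Suppose that $s_1=\tau$. By (G3), (18), (20) and continuous dependence, some neuron has $|p_i(s^\circ)|_*>J$. By Lemma 6 it becomes unbounded before time $\tau$, which contradicts $\ell\le M$. So w.h.p. $s_1<\tau$, and some neuron has $|p_i(s_1)|_*=M$.

**Step 2: all neurons follow the reference system.** Lemma 6 gives
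$$\int_0^{s_1}(1+|p_i|_*)^{k-1}\,ds\le K\log M$$
for each $i$. While $|p_i-\bar p_i|_*\le1$, Lemma 5 gives
$$|p_i'-\bar p_i'|_*\le K(1+|p_i|_*)^{k-1}|p_i-\bar p_i|_*+K'h^{-1/3}M .$$
Hence $|p_i-\bar p_i|_*\le K'h^{-1/3}M^{K_5}$, where $K_5$ does not depend on $\gamma$, $\epsilon$ or $\tau$. Fix $\gamma=\min\{1/(7k+7),1/(4K_5)\}$. Then every $\bar p_i$ exists on $[0,s_1]$, and $|p_i-\bar p_i|_*\le1$ there.

**Step 3: there is no tie.** Let $\bar s_i$ be the first time at which $|\bar p_i|_*=M/2$. Suppose that $|p_i(s_1)|_*=M$ and $|p_j(s_1)|_*\ge\sqrt M$ for some $j\ne i$. By Lemma 5, both indices lie in $\mathcal I$.

By Step 2, $\bar s_i\le s_1$ and $|p_i(\bar s_i)|_*\ge M/2-1$. Lemma 6 then gives $s_1-\bar s_i\le KM^{1-k}$. By (20), a neuron needs time at least $cM^{(1-k)/2}$ to grow from $\sqrt M/2$ to $\sqrt M$. Therefore $|p_j(\bar s_i)|_*\ge\sqrt M/2$, and so
$$\bar s_i\le\tau,\qquad|\xi_j|_*\le2,\qquad|\bar p_j(\bar s_i)|_*\ge\sqrt M/3 .\tag{21}$$

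We bound the probability that (21) holds for some pair. Condition on $\mathcal I$ and on $(\xi_l)_{l\in\mathcal B}$, which fixes $\bar\Gamma$. W.h.p. these variables are such that $|\mathcal I|\le h^{2\epsilon}$ and $\bar\Gamma$ satisfies the hypothesis of Lemma 7 on $[0,\tau]$.

For distinct $i,j\in\mathcal I$, condition also on $\xi_i$, which fixes $\bar s_i$. The vector $\xi_j$ is then a Gaussian conditioned on $|\xi_j|>r$. Since $\mathbb P(|\xi_j|>r)\ge c\,h^{-r^2}/\sqrt{\log h}$, its density is at most $K(\log h)^{(d+1)/2}$. By Lemma 7 with $T=\bar s_i$ and a union bound, the probability of (21) for some pair is at most
$$o(1)+K\,h^{4\epsilon}(\log h)^{(d+1)/2}\,h^{-\gamma c_4/2}.$$
Fix $\epsilon<\min\{1/10,\gamma c_4/8\}$, so that this tends to zero. Recall from Lemma 6 that norms above $3$ are increasing. Thus w.h.p. there is an index $i$ with
$$\ell_i(s_1)=|p_i(s_1)|_*=M,\qquad\max_{j\ne i}\ell_j(s_1)\le\sqrt M .$$

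**Step 4: this neuron reaches constant size.** Let $c_5\le c_3$ be a small constant. Let $s_2$ be the first time after $s_1$ at which one of the following happens:
$$\rho\ell_i=c_5,\qquad|p_i|_*=\ell_i/2,\qquad s=3\tau_*,\qquad\max_{j\ne i}\ell_j=M^{3/4}.$$
On $[s_1,s_2]$ we have $\ell=\ell_i\ge M$, and (17) gives
$$\|\Gamma\|\le K\rho^2\ell^{k+1}+KM^{3(k-1)/4}.$$
Hence $|p_i'-V(p_i)|_*\le K(c_5+o(1))|p_i|_*^k$. If $c_5$ is small, Lemma 6 applies to $p_i$ on all of $[0,s_2]$. So $|p_i|_*=\ell$ and $\ell'\ge c_0\ell^k$ on $[s_1,s_2]$, and consequently
$$s_2-s_1\le KM^{1-k},\qquad\int_{s_1}^{s_2}\rho\,\ell^k\,ds\le c_5/c_0 .$$
This excludes the second and third alternatives. For $j\ne i$, (17) gives
$$|p_j'|_*\le K\big(M^{3(k-1)/4}+\rho\,\ell^k\big)\ell_j .$$
The coefficient has bounded integral over $[s_1,s_2]$, so $\ell_j(s_2)\le K\sqrt M$. This excludes the fourth alternative.

At the time $t_2=t_0+s_2T_h$ we therefore have
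$$|w_i|_*=c_5,\qquad F(w_i)\le-c_0c_5^{k+1},\qquad m_i\le Kc_5,\qquad\max_{j\ne i}m_j\le K\rho\sqrt M\le h^{-1/3}.$$
Since $|w_i|\le K|y_i|$, this proves the claim about the rows.

**Step 5: the loss drops.** At time $t_2$ we have $\nu\le Kc_5^k+o(1)$, and $|r_i|\le Kc_5^k$ by (14). The neurons $j\ne i$ contribute $o(1)$ to $\tilde u$. Using (13) and $2k\ge k+2$,
$$q\,\tilde u(x_\alpha)=\kappa\,(w_i^\top x_\alpha)^k\,Pw_i+O(c_5^{k+2})+o(1).$$
Expanding (1) and applying (13) and (14) gives
$$\begin{aligned}\mathcal L(u^\phi_{t_2})&=\operatorname{Tr}(q^\top\Lambda q)+2\sum_{\alpha,\beta}A_{\alpha\beta}\,x_\beta^\top q\,\tilde u(x_\alpha)+O(\nu^2)\\&\le\mathcal L_*+F(w_i)+Kc_5^{k+2}+o(1).\end{aligned}$$
The constant $K$ does not depend on $c_5$ or $\tau$. For a sufficiently small $c_5$, the right-hand side is at most $\mathcal L_*-\frac12c_0c_5^{k+1}$.

The loss does not increase, so this bound holds for all $t\ge t_2$. On the other hand, $\mathcal L(u^{\mathbb I}_t)\ge\mathcal L_*$ at all times. Both networks are uniformly bounded on the data, and so
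$$\tfrac12c_0c_5^{k+1}\le\mathcal L(u^{\mathbb I}_t)-\mathcal L(u^\phi_t)\le K\|u^\phi_t-u^{\mathbb I}_t\|_\infty\qquad\text{for all }t\ge t_2 .$$
This completes the proof of Theorem 1. ∎
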